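# Conservative Learning in Every Model Class: The Price of Safety in Each Round

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative learner must keep unknown performance measures above prescribed thresholds while it explores. Existing guarantees that hold in every round rely on confidence sets designed for a particular model. We show that no such structure is needed. Let $\mathcal M$ be any finite class of stochastic decision problems whose unconstrained regret is at most $\sqrt{CT}$. Suppose that a baseline satisfies a fixed number of constraints with slack $\gamma$. We give a learner that, with high probability, deploys only safe policies and has regret $\tilde O(\gamma^{-1}\sqrt{CT\log|\mathcal M|})$. A matching lower bound shows that this rate is optimal in the worst case over classes, including the factor $\sqrt{\log|\mathcal M|}$.

If the unconstrained algorithm changes its policy at most $N$ times, an efficient black-box reduction achieves $\tilde O(\gamma^{-1}\sqrt{(C+N)T})$. This determines, up to logarithms, the minimax regret of episode-wise safe tabular reinforcement learning. For the revenue constraint of conservative bandits, the dependence on the slack is only additive, even when the conservative reward is unknown.

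## 1 Introduction

A bandit algorithm earns its long-run guarantee by trying decisions that may turn out badly. Low regret is now attainable for a wide range of problems, including contextual bandits, combinatorial semi-bandits and episodic reinforcement learning. However, a regret bound says little about the policy in use on a given day. An operator who already has an acceptable policy may refuse any replacement that sometimes falls far below it.

Conservative bandits address this concern by constraining the learner relative to a baseline [2, 3]. Zhang, Li, Liu and Zhang [1] treated contextual combinatorial problems and showed that a cumulative revenue constraint preserves $\sqrt T$ regret. Later work strengthened the requirement in two ways. Each deployed policy must satisfy the constraint, so past gains cannot pay for present harm. The protected quantities may also differ from the reward, so the best safe policy typically lies on the boundary of an unknown set.

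Under this stronger requirement, progress has come one model at a time, and often with rates worse than the unconstrained ones. This leaves a general question. *If a problem can be learned, can it be learned safely, and at what cost?*

We answer it for stochastic environments with four results.

1. We give an efficient reduction that makes any rarely switching algorithm safe in every round (Theorem 1). It yields the minimax rate for tabular constrained MDPs and an improved rate for linear ones.
2. We remove the switching assumption for every finite model class, at the cost of a factor $\sqrt{\log|\mathcal M|}$ (Theorem 2).
3. For the revenue constraint, we replace the factor $1/\gamma$ by an additive term (Theorem 3).
4. We prove that the rate of Theorem 2 cannot be improved beyond logarithms (Theorem 4). Safety in each round therefore has a cost that the unconstrained regret and the slack do not determine.

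## 2 Related Work

Wu et al. [2] introduced conservative bandits and proved an additive lower bound proportional to the inverse slack. Extensions cover linear rewards [3], combinatorial actions [1] and regression oracles [5]. Yang et al. [4] gave a general reduction, which is the closest work to ours in spirit. All of these concern a cumulative constraint on the reward itself. The reduction of [4] saves up a budget and then spends it, which a per-round constraint does not allow.

Per-round revenue constraints have been studied for linear bandits [6] and tabular MDPs [7]. Pacchiano et al. [8] imposed a separate linear constraint on the randomized policy of each round, and we adopt their notion of safety. Sridharan and Yoo [9] treat general constraint classes and require each action to be safe, with bounds that depend on the eluder dimension.

For tabular MDPs with horizon $H$ and baseline slack $\zeta$, a sequence of papers [10–12] reached regret $\tilde O(H^{5/2}S\sqrt{AT}/\zeta)$ with no unsafe episode. For linear MDPs, Kitamura et al. [13] obtained a leading term $\tilde O(d^{5/2}H^4\sqrt T/\zeta)$. These are the best such bounds we know of. Per-round guarantees without constraints are studied in [18].

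We use several known ideas. Constrained learning is reduced to scalar rewards in [16], without safety during learning. Our outer loop combines Huard's method of centers with the center-of-gravity method. Lemma 4 adapts the change-of-measure argument behind the decision-estimation coefficient [14, 15]. Lemmas 5 and 6 use the metric median of Nemirovski and Yudin (see [17]) and square-root likelihood weights [26]. The lower bound uses hash chains and a sampling argument in the style of Newman [25].

## 3 Problem Formulation

A *model* $M$ assigns to each decision $\pi\in\Pi$ a distribution $M(\pi)$ over observations. An observation contains a reward $r\in[0,1]$, signals $c_1,\dots,c_m\in[-1,1]$, and arbitrary further feedback. A decision may be a map from contexts to super arms, or a strategy for one episode of an MDP. The true model $M^*$ lies in a known class $\mathcal M$.

A *policy* $p$ is a distribution on $\Pi$. A *sample* of $p$ is a pair $(\pi,o)$ with $\pi\sim p$ and $o\sim M^*(\pi)$. Let $f(p)$ and $g_i(p)$ be the means of $r$ and $c_i$. In round $t$ the learner chooses $p_t$, using its history and its own randomness, and receives a fresh sample of $p_t$.

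A policy is *safe* if $g_i(p)\ge0$ for all $i$. The learner knows a baseline $\pi_0$ and a number $\gamma\in(0,1/2]$ with $g_i(\pi_0)\ge\gamma$ for all $i$. With probability at least $1-\delta$, all of $p_1,\dots,p_T$ must be safe. The regret is
$$R(T)=\sum_{t=1}^T\big(\mathrm{OPT}-f(p_t)\big),\qquad \mathrm{OPT}=\sup_{p\text{ safe}}f(p).$$
An important special case is the per-round *revenue constraint*
$$f(p_t)\ge(1-\alpha)\mu_0\quad\text{for all }t,\qquad \mu_0=f(\pi_0)>0,\ \alpha\in(0,1).\tag{1}$$

A *score* is a nonnegative combination of $r,c_1,\dots,c_m$ of total weight at most one, plus a constant, that takes values in $[-1,1]$. We write $s(p)$ for its mean, or $s^M(p)$ under model $M$. The *unconstrained problem* is to maximize a given score, with regret $\sum_t(\sup_p s(p)-s(p_t))$.

Let $B$ be nonincreasing on $(0,1]$, with $B(\varepsilon)\ge1/\varepsilon$. An unconstrained algorithm has *budget* $B$ if, for every score and given horizon $n$, its regret is at most
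$$\varepsilon n+B(\varepsilon)\quad\text{for all }\varepsilon\in(0,1].\tag{2}$$
Regret $\sqrt{Cn}$ with $C\ge1$ gives $B(\varepsilon)=C/\varepsilon$. Other functions $B$ cover burn-in terms and slower rates.

Put $k=m+1$ and $\iota=\log(30kT^2/\delta)$. The notation $\tilde O$ hides factors polylogarithmic in $T,k,1/\gamma,1/\delta$ and, in Section 6, in the problem sizes. Vector inequalities are coordinatewise.

## 4 Algorithms

Both algorithms access the model class only through the following subroutine.

**Definition.** A *searcher* receives a score, a target $\theta$ and an accuracy $\varepsilon$. It proposes policies one after another and requests at least one sample of each. It has *cost* $\Psi$ if the following holds with probability at least $1-\delta/(10T)$ whenever some policy has mean score at least $\theta$:

- It reaches a final proposal, which it keeps forever and whose mean score is at least $\theta-4\varepsilon$.
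- Charge $1/\varepsilon$ for each proposal, and $\varepsilon+(\theta-s(a))_+$ for each sample of a non-final proposal $a$. The total charge is at most $\Psi(\varepsilon)$.

We take $\Psi$ nonincreasing with $\Psi(\varepsilon)\ge1/\varepsilon$. The guarantee is required only when $\Psi(\varepsilon)/\varepsilon\le T$.

### 4.1 Learning with Baseline Slack Known

Algorithm 1 maintains a reward level $\ell$ and treats $f\ge\ell$ as one more constraint. Define
$$U=\big(\gamma(r-\ell),c_1,\dots,c_m\big)\in[-1,1]^k,$$
and let $u(p)$ be its mean. The algorithm also keeps a scale $\varepsilon$ and an incumbent policy $\rho$ with $u(\rho)\ge\varepsilon\mathbf 1$.

A *certificate* for a policy is a lower bound on its vector $u$. After $j\ge1$ samples of a proposal, with empirical mean $\bar U$, we use
$$y=\max\{-\mathbf1,\ \bar U-b_j\mathbf1\},\qquad b_j=\sqrt{2\iota/j}.$$
For $j=0$ we use $y=-\mathbf 1$ and $b_0=1$.

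Let $\Sigma$ be the probability simplex in $\mathbb R^k$. Given a library $\mathcal L$ of policies with certificates, define
$$\varphi(w)=\max_{(a,y)\in\mathcal L}\langle w,y\rangle,\qquad \mathcal K=\{w\in\Sigma:\varphi(w)\le3\varepsilon\}.$$
A mixture of library policies inherits the corresponding mixture of certificates. Set $n_\varepsilon=\lceil C_0k\iota^2\Psi(\varepsilon)/\varepsilon\rceil$ for a large absolute constant $C_0$.

> **Algorithm 1.** Start with $\ell=-1$, $\varepsilon=\gamma$, $\rho=\pi_0$. Stop after $T$ rounds.
>
> 1. *(New phase.)* Set $\mathcal L=\{(\rho,\varepsilon\mathbf1)\}$.
> 2. *(Success.)* If $\min_\Sigma\varphi\ge2\varepsilon$, let $\rho$ be a library mixture with certificate at least $2\varepsilon\mathbf1$. Increase $\ell$ by $\varepsilon/\gamma$ and go to 1.
> 3. *(New trial.)* Let $w$ be the centroid of $\mathcal K$. Start a searcher with score $\langle w,U\rangle$, target $9\varepsilon$ and accuracy $\varepsilon$.
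> 4. Repeat for at most $n_\varepsilon$ rounds. Let $a$ be the current proposal and $y$ its certificate. Put
> $$D=(4\varepsilon-\langle w,y\rangle)_+,\qquad W=\max_{v,v'\in\mathcal K}\langle v-v',y\rangle.$$
>    - *(Cut.)* If $W\ge4kD$, add $(a,y)$ to $\mathcal L$ and go to 2.
>    - *(Hedge.)* Otherwise put $q=\varepsilon/(\varepsilon+9kD)$. Find a library mixture $\bar a$ whose certificate $\bar y$ satisfies $qy+(1-q)\bar y\ge0$. Deploy $qa+(1-q)\bar a$. If the component $a$ is drawn, update its certificate and pass the sample to the searcher.
> 5. *(Failure.)* Halve $\varepsilon$ and go to 1.

The mixture in step 2 exists by the minimax theorem. For fixed $m$, everything apart from the searcher runs in polynomial time.

A policy with nearly optimal score can violate a constraint by a constant amount. Offsetting this violation with the baseline would cost constant regret per sample. Step 4 instead offsets it with earlier policies that err in other directions. The analysis shows that each proposal either can be offset in this way or removes a constant fraction of $\mathcal K$.

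### 4.2 Learning with Conservative Reward Unknown

Algorithm 2 handles constraint (1) given only $\alpha$ and $\pi_0$. It runs Algorithm 1 with $m=0$ and $\gamma=1/2$. It also maintains an upper bound $\bar\mu$ on $\mu_0$, initially $1$. Call the state *guarded* if $\ell_+<(1-\alpha)\bar\mu$.

> **Algorithm 2.**
>
> 1. At the start of each scale $\varepsilon$, if the state is guarded, play $\pi_0$ for $j=\lceil8\iota/\varepsilon^2\rceil$ rounds. Replace $\bar\mu$ by the empirical mean plus $b_j$ if that is smaller.
> 2. In a guarded state, execute the next round of Algorithm 1 with probability $\lambda=\alpha\bar\mu/(\bar\mu-\ell_+)$, and otherwise play $\pi_0$.
> 3. In an unguarded state, follow Algorithm 1.

## 5 Regret Analysis

We begin with the two alternatives in step 4.

**Lemma 1.** *The mixture required in the hedge step exists.*

*Proof.* Let $w^\circ$ minimize $\varphi$, so $\varphi(w^\circ)<2\varepsilon$. Fix $v\in\Sigma$. The first library entry gives $\varphi(v)\ge\varepsilon$, so $\tau=\varepsilon/\varphi(v)\le1$. By convexity, both $w^\circ$ and $(1-\tau)w^\circ+\tau v$ belong to $\mathcal K$. Hence $\langle v-w^\circ,y\rangle\ge-W/\tau$.

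Also $\langle w^\circ,y\rangle\ge\langle w,y\rangle-W\ge-D-W$. Since $W<4kD$,
$$\langle v,y\rangle\ge-\frac{D+2W}{\tau}\ge-\frac{9kD}{\varepsilon}\,\varphi(v).$$
Thus $q\langle v,y\rangle+(1-q)\varphi(v)\ge0$ for every $v\in\Sigma$. The minimax theorem gives a single mixture $\bar y$ that works for all $v$. ∎

**Lemma 2.** *A phase contains at most $1+10k\log(1/\varepsilon)$ trials.*

*Proof.* A cut with $W=0$ has $D=0$ and empties $\mathcal K$, which ends the phase. This covers the case $k=1$.

Suppose $W>0$, and let $\xi=\langle v,y\rangle$ with $v$ uniform on $\mathcal K$. Grünbaum's inequality [19] gives $\Pr(\xi\ge\mathbb E\xi)\ge1/e$. The density of $\xi$ is at most $(k-1)/W$, because $\mathcal K$ contains the two cones joining any section to the extreme points in direction $y$. Since $\mathbb E\xi+D\ge4\varepsilon$,
$$\Pr(\xi>3\varepsilon)\ge1/e-kD/W>0.1.$$
Each cut therefore multiplies the volume of $\mathcal K$ by at most $0.9$.

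At the start of any trial, $\mathcal K$ contains $(1-\varepsilon)w^\circ+\varepsilon\Sigma$, because $\varphi\le1$. Its volume relative to $\Sigma$ is then at least $\varepsilon^{k-1}$. ∎

**Lemma 3.** *Run Algorithm 1 with a searcher of cost $\Psi$. With probability at least $1-\delta/2$, every deployed policy is safe and satisfies*
$$f(p_t)\ge\ell\ge\mathrm{OPT}-36\varepsilon/\gamma,$$
*and each scale $\varepsilon$ lasts $\tilde O(k^2\Psi(\varepsilon)/\varepsilon)$ rounds. Consequently*
$$R(T)=\tilde O\Big(\gamma^{-1}\inf_{\varepsilon\in(0,1]}\big[\varepsilon T+k^2\Psi(\varepsilon)\big]\Big).$$

The proof is in Appendix A. Its safety part uses only Hoeffding's inequality, so safety survives a faulty searcher or a misspecified class.

It remains to build searchers. An arbitrary unconstrained algorithm may propose a new policy in every round, and certifying each one is too expensive. The next three lemmas show that about $\log|\mathcal M|$ proposals always suffice.

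For these lemmas and Theorem 2, let $2\le|\mathcal M|<\infty$. To avoid measurability questions, we also take the decision and observation sets to be finite. Their sizes do not enter the bounds. Write
$$\mathsf H_\pi^2(M,M')=1-\sum_o\sqrt{M(o|\pi)M'(o|\pi)},\qquad \mathsf H_p^2=\mathbb E_{\pi\sim p}\mathsf H_\pi^2.$$

**Lemma 4.** *Suppose an unconstrained algorithm satisfies (2) in expectation on $\mathcal M$. There is a constant multiple $\Gamma(\varepsilon)$ of $B(\varepsilon/16)$ with the following property. For every score, every $\theta$ and $\varepsilon$, and every model $\bar M$, not necessarily in $\mathcal M$, some policy $p$ satisfies*
$$\theta-s^M(p)\le2\varepsilon+\Gamma(\varepsilon)\,\mathsf H_p^2(M,\bar M)\quad\text{for all }M\in\mathcal M\text{ with }\max_\pi s^M(\pi)\ge\theta.\tag{3}$$

The proof is in Appendix B. It obtains $p$ by simulating the algorithm against $\bar M$.

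We next choose $\bar M$ so that any error of $\bar M$ is shared by a constant fraction of the candidate models. The usual choice, a weighted average, lacks this property. A median taken separately for each decision has it.

**Lemma 5.** *For every distribution $\nu$ on $\mathcal M$ there is a model $\bar M_\nu$ such that, for every $M^*\in\mathcal M$ and every policy $p$,*
$$\nu\big\{M:\mathsf H_p^2(M,M^*)\ge\tfrac1{16}\mathsf H_p^2(\bar M_\nu,M^*)\big\}\ge\tfrac14.$$

*Proof.* Fix $\pi$. For $M'\in\mathcal M$, let $\mathrm{rad}(M')$ be the smallest radius of a closed $\mathsf H_\pi$-ball around $M'$ with $\nu$-mass greater than $1/2$. Set $\bar M_\nu(\pi)=M'(\pi)$ for a minimizer $M'$.

The balls around $M'$ and $M^*$ intersect, so $\mathsf H_\pi(\bar M_\nu,M^*)\le2\,\mathrm{rad}(M^*)$. At least half of the mass lies at distance at least $\mathrm{rad}(M^*)$ from $M^*$. Hence every set $G$ with $\nu(G)\ge3/4$ satisfies
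$$\sum_{M\in G}\nu(M)\mathsf H_\pi^2(M,M^*)\ge\tfrac1{16}\mathsf H_\pi^2(\bar M_\nu,M^*).$$
Averaging over $\pi\sim p$ shows that $G$ meets the set in the statement. The complement of that set therefore has mass less than $3/4$. ∎

**Lemma 6.** *If (3) can always be met with a nonincreasing function $\Gamma$, there is a searcher of cost*
$$\Psi(\varepsilon)=O\big((\log|\mathcal M|+\iota)(\Gamma(\varepsilon)+\iota/\varepsilon)\big).$$

The proof is in Appendix C. We now state the main results.

**Theorem 1.** *Let $\mathcal M$ be arbitrary. Suppose that for each $n\le T$ an unconstrained algorithm satisfies (2) with probability at least $1-\delta/(10T)$ and changes its policy at most $N$ times. Then there is a searcher for which, with probability at least $1-\delta$, Algorithm 1 is safe in every round and*
$$R(T)=\tilde O\Big(\gamma^{-1}\inf_\varepsilon\big[\varepsilon T+k^2(B(\varepsilon)+N/\varepsilon)\big]\Big).$$
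*In particular, unconstrained regret $\sqrt{Cn}$ gives $R(T)=\tilde O(k\gamma^{-1}\sqrt{(C+N)T})$.*

*Proof.* The searcher runs the algorithm for $n=\lceil B(\varepsilon)/\varepsilon\rceil$ samples and then proposes the average of its $n$ policies. If the target is attainable, this average has mean score at least $\theta-2\varepsilon$. The samples are charged at most $2\varepsilon n+B(\varepsilon)\le5B(\varepsilon)$. Apply Lemma 3 with $\Psi(\varepsilon)=5B(\varepsilon)+(N+2)/\varepsilon$. ∎

**Theorem 2.** *Let $\mathcal M$ be finite, and suppose some unconstrained algorithm satisfies (2) in expectation. Then there is a searcher for which, with probability at least $1-\delta$, Algorithm 1 is safe in every round and*
$$R(T)=\tilde O\Big(\gamma^{-1}\inf_\varepsilon\big[\varepsilon T+k^2B(\varepsilon)\log|\mathcal M|\big]\Big).$$
*In particular, unconstrained regret $\sqrt{Cn}$ gives*
$$R(T)=\tilde O\Big(\frac k\gamma\sqrt{CT\log|\mathcal M|}\Big).$$

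*Proof.* Combine Lemmas 3, 4 and 6, and rescale $\varepsilon$ by $16$. For $\varepsilon>1/16$ the bound is trivial. ∎

The constant $C$ in Theorem 2 may also be replaced by a bound on the decision-estimation coefficient [14]. Suppose that for some $d\ge1$, every score and every $\lambda>0$,
$$\sup_{\bar M\in\mathrm{conv}\,\mathcal M}\ \min_p\max_{M\in\mathcal M}\big[\max_\pi s^M(\pi)-s^M(p)-\lambda\mathsf H_p^2(M,\bar M)\big]\le d/\lambda.$$
For any prior with mean model $M_0$, and any model $\bar M$, convexity and the triangle inequality give $\mathbb E\,\mathsf H_p^2(M,M_0)\le4\,\mathbb E\,\mathsf H_p^2(M,\bar M)$. By the minimax theorem, (3) then holds with $\Gamma(\varepsilon)=4d/\varepsilon$. The safe regret is $\tilde O(k\gamma^{-1}\sqrt{dT\log|\mathcal M|})$, which is $k/\gamma$ times the unconstrained bound of [14].

For the square-root case, let $\bar C=C+N$ under Theorem 1 and $\bar C=C\log|\mathcal M|$ under Theorem 2. Summing the scale lengths in Lemma 3 gives a guarantee for each individual round:
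$$\mathrm{OPT}-f(p_t)=\tilde O\big(k\gamma^{-1}\sqrt{\bar C/t}\big).$$

**Theorem 3.** *Assume the square-root case of Theorem 1 or Theorem 2, with $m=0$. With probability at least $1-\delta$, Algorithm 2 satisfies (1) and*
$$R(T)=\tilde O\Big(\sqrt{\bar CT}+\frac{\bar C}{\alpha\mu_0}\Big).$$

The proof is in Appendix D. The dependence on $\alpha\mu_0$ matches the lower bound of [2], which holds even for the cumulative constraint.

The factor $\log|\mathcal M|$ in Theorem 2 might look like an artifact, since $C$ already accounts for the cost of estimation. Our last theorem shows that it is necessary.

**Theorem 4.** *There are absolute constants $c,T_0>0$ for which the following holds. Let $C\ge1$ and $\gamma\in(0,1/2]$, let $L\ge2$ be an integer, and let $T\ge\max\{T_0,CL^5,CL/\gamma^2\}$. There is a class with one constraint, baseline slack $\gamma$ and $\log|\mathcal M|=O(L\log^2T)$ such that:*

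1. *Every score admits expected unconstrained regret at most $\sqrt{Cn}$ for all $n$.*
2. *Every learner that is safe with probability at least $0.9$ on each model satisfies, on some model,*
$$\mathbb E R(T)\ge\frac c\gamma\sqrt{\frac{CLT}{\log T}}.$$

The proof is in Appendix E. Taking $C=1$, $\gamma=1/2$ and $L=\lfloor T^{1/5}\rfloor$ gives safe regret $\tilde\Omega(T^{3/5})$. Thus no reduction can preserve the $\sqrt T$ rate with a bound that depends on $C$ and $\gamma$ alone.

## 6 Applications

We take $m$ to be constant throughout this section.

**Tabular MDPs.** Consider a time-inhomogeneous MDP with $S$ states, $A$ actions, horizon $H$ and a fixed initial state. Per-step rewards and utilities lie in $[0,1]$. Each expected total utility must meet a threshold, which the baseline exceeds by $\zeta$. After dividing by $H$, the slack is $\gamma=\zeta/H$.

The algorithm of Zhang, Chen, Lee and Du [20] has regret $\tilde O(\sqrt{SAH^3n})$ with high probability for every $n$. It changes its policy only when one of $SAH$ counters doubles. Hence $C,N=\tilde O(SAH)$ in normalized units. In the original units, Theorem 1 gives
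$$R(T)=\tilde O\big(H^{5/2}\sqrt{SAT}/\zeta\big),\tag{4}$$
in polynomial time and with no unsafe episode. This removes a factor $\sqrt S$ from [12]. Our deployed policies are mixtures of Markov policies, drawn once per episode.

The rate (4) is optimal up to logarithms when $T\gtrsim SAH/\gamma^2$ and $\delta\le1/T$. For $A\ge2$, $S$ above an absolute constant and $H\gtrsim\log S$, Domingues et al. [21] construct MDPs with a common normalized optimal value $v$. In this family every policy is $O(\sqrt{SAH/T})$-optimal, and every learner has normalized expected regret $\Omega(\sqrt{SAHT})$ on some member.

Add an initial choice between two options. Entering the MDP gives reward $1$ and a signal equal to the normalized return minus $v$. The baseline gives reward $0$ and signal $\gamma$. A safe policy with baseline mass $q$ has regret $q$, and its remaining mass has total gap at most $\gamma q$ in the MDP. Replacing the baseline by any MDP policy gives an unconstrained learner with gap at most $2\gamma q$ in that round. The normalized safe regret is therefore $\Omega(\sqrt{SAHT}/\gamma)$.

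**Linear MDPs.** With known linear rewards and utilities, LSVI-UCB++ [22] has regret $\tilde O(d\sqrt{H^3n}+d^7H^8)$ and makes $\tilde O(dH)$ switches. Theorem 1 gives
$$R(T)=\tilde O\big((dH^{5/2}\sqrt T+d^7H^9)/\zeta\big).$$

**Contextual combinatorial semi-bandits.** Take the linear weight model of [1] with i.i.d. features. Suppose the reward and signals are observed, and that their means are monotone $O(1)$-Lipschitz functions of the selected weights.

Run C²UCB [24], updating only when the Gram determinant doubles, as in [23]. There are $N=\tilde O(d)$ epochs, and the confidence radius is $\tilde O(\sqrt d)$. Let $V$ be the Gram matrix at the start of an epoch. Outside the epoch's last round, the selected features satisfy $\sum\|x\|^2_{V^{-1}}\le1$, because $1+\operatorname{tr}X\le\det(I+X)$ for $X\succeq0$. The Cauchy–Schwarz and Azuma inequalities then give $C=\tilde O(d^2)$.

The safe regret is thus $\tilde O(d\sqrt T/\gamma)$. Under constraint (1) it is $\tilde O(d\sqrt T+d^2/(\alpha\mu_0))$.

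## 7 Discussion and Conclusion

Given a strictly safe baseline, every finite class that can be learned with low regret can also be learned safely in every round. For square-root regret and a fixed number of constraints, the worst-case price is a factor $\tilde\Theta(\sqrt{\log|\mathcal M|}/\gamma)$. For algorithms with $N=\tilde O(C)$ switches, the price is $\tilde O(1/\gamma)$ and the reduction is efficient.

These results have limits. Safety refers to the mean of the deployed policy, averaged over its randomization and the context. The environment is stationary, so the arbitrary context sequences allowed in [1] are not covered. The searcher in Theorem 2 need not be efficient. We also do not know whether the linear dependence on the number of constraints is necessary.

## A Proof of Lemma 3

A new proposal has $W=0$ and $D>0$, so it occupies at least one round. There are therefore at most $T$ proposals and at most $T$ trials. The samples passed to a searcher are distributed as in a stand-alone run that may be interrupted.

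By a union bound, the following hold together with probability at least $1-\delta/2$.

- **(a)** Every proposal $a$ satisfies $u(a)-2b_j\mathbf1\le y\le u(a)$ after $j$ samples. By Hoeffding's inequality, this fails with probability at most $2kT^2e^{-\iota}$.
- **(b)** Every requested sample arrives within $2\iota/q$ rounds, unless the trial ends first. The value $q$ is constant during the wait, so this fails with probability at most $Te^{-\iota}$.
- **(c)** Every searcher run to which the guarantee applies meets it. This fails with probability at most $\delta/10$.

**Safety.** Initially $u(\rho)\ge\varepsilon\mathbf1$. A success produces margin $2\varepsilon$ and then lowers the first coordinate by $\varepsilon$. A failure only decreases $\varepsilon$. By (a), the invariant $u(\rho)\ge\varepsilon\mathbf1$ therefore persists, and all certificates are valid.

It follows that $u(p_t)\ge0$, so $p_t$ is safe and $f(p_t)\ge\ell$. Also $\ell\le f(\rho)\le\mathrm{OPT}$.

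**Meaning of a failure.** We claim that a trial with an attainable target cannot end in failure. If $\Psi(\varepsilon)/\varepsilon>T$, then $n_\varepsilon>T$ and the claim is immediate. Otherwise, by (a),
$$\varepsilon/q\le\varepsilon+9k\big(4\varepsilon-s(a)+2b_j\big)_+.$$
For any $n$,
$$\sum_{j<n}b_j=O(\sqrt{\iota n})=O(\varepsilon n+\iota/\varepsilon).$$
By (c), the sum of $\varepsilon/q$ over all samples of non-final proposals is thus $O(k\iota\Psi(\varepsilon))$.

The final proposal has $s(a)\ge5\varepsilon$. It reaches $D=0$, and so causes a cut, within $\lceil8\iota/\varepsilon^2\rceil$ samples. These samples add $O(k\iota/\varepsilon)$ to the sum. By (b), a cut occurs within $O(k\iota^2\Psi(\varepsilon)/\varepsilon)$ rounds, which is less than $n_\varepsilon$ for large $C_0$. This proves the claim.

Hence a failure implies that no policy satisfies $u(p)\ge9\varepsilon\mathbf1$.

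**The level.** Suppose a failure occurs, and put $\tau=9\varepsilon/\gamma$. If $\tau\ge1$, then $\mathrm{OPT}-\ell\le2\le2\tau$. Otherwise take any safe policy $p$. The mixture $(1-\tau)p+\tau\pi_0$ has all mean signals at least $9\varepsilon$ and mean reward at least $f(p)-\tau$. Its first coordinate must be below $9\varepsilon$, so $f(p)-\ell<2\tau$.

In both cases, $\mathrm{OPT}-\ell\le36\varepsilon/\gamma$ after $\varepsilon$ is halved. This inequality also holds initially, and $\ell$ never decreases.

**Regret.** Each success raises $\ell$ by $\varepsilon/\gamma$, so a scale has at most $37$ phases. By Lemma 2, it lasts $\tilde O(k^2\Psi(\varepsilon)/\varepsilon)$ rounds. A failure takes at least $\varepsilon^{-2}$ rounds, so there are $O(\log(2T))$ scales.

For any $\varepsilon_0$, the scales above $\varepsilon_0$ contribute $\tilde O(k^2\Psi(\varepsilon_0)/\gamma)$ to the regret. The remaining scales contribute at most $36\varepsilon_0T/\gamma$. ∎

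## B Proof of Lemma 4

We may assume $\theta\le1$. Write $\bar s=s^{\bar M}$ and $\mathsf H_\pi=\mathsf H_\pi(M,\bar M)$. Total variation is at most $\sqrt2\,\mathsf H_\pi$, so
$$|s^M(\pi)-\bar s(\pi)|\le3\mathsf H_\pi\le\varepsilon/2+5\mathsf H_\pi^2/\varepsilon.\tag{5}$$
If some decision has $\bar s(\pi)\ge\theta-\varepsilon$, then that decision satisfies (3).

Otherwise $e(\pi)=\theta-\bar s(\pi)$ lies in $(\varepsilon,2]$ for every $\pi$. Put $B'=B(\varepsilon/16)$ and $n=\lceil16B'/\varepsilon\rceil$. Run the unconstrained algorithm with horizon $n$ against $\bar M$, extending it arbitrarily to histories on which it is undefined.

Let $\tau\le n$ be the first time at which $\sum_{t\le\tau}e(\pi_t)\ge16B'$, and define
$$p(\pi)=\frac{\mathbb E_{\bar M}\,|\{t\le\tau:\pi_t=\pi\}|}{\mathbb E_{\bar M}\tau}.$$
Then
$$e(p)\,\mathbb E_{\bar M}\tau\le16B'+2.\tag{6}$$

Fix $M\in\mathcal M$ with $\max_\pi s^M(\pi)\ge\theta$. Let $E$ be the event that $\sum_{t\le\tau}\mathsf H^2_{\pi_t}\le1/50$. By (5) and $e>\varepsilon$, on $E$ the gaps of the chosen decisions under $M$ sum to at least
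$$8B'-\frac1{10\varepsilon}\ge7B'.$$
The expected sum of gaps under $M$ is at most $\varepsilon n/16+B'\le3B'$. Hence $\Pr_M(E)\le3/7$.

Stop the transcript at decision $\tau$, or earlier at the first decision that takes $\sum_t\mathsf H^2_{\pi_t}$ above $1/50$. Omit the last observation. This stopped transcript determines $E$.

Its laws under $M$ and $\bar M$ have Hellinger affinity at least $1-1/50$. Indeed, backward induction shows that the affinity from a history with remaining allowance $x$ is at least $1-x$, since
$$(1-\mathsf H_\pi^2)\big(1-(x-\mathsf H_\pi^2)\big)\ge1-x\qquad\text{when }\mathsf H_\pi^2\le x.$$
The total variation between the two laws is thus at most $1/5$, and $\Pr_{\bar M}(E)<2/3$. Therefore
$$\mathsf H_p^2(M,\bar M)\,\mathbb E_{\bar M}\tau\ge1/150.$$
With (6), this gives $e(p)\le150(16B'+2)\mathsf H_p^2(M,\bar M)$. Applying (5) once more proves (3). ∎

## C Proof of Lemma 6

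Write $\Gamma=\Gamma(\varepsilon)$ and $j_0=\lceil18\iota/\varepsilon^2\rceil$. Start with $\nu$ uniform on $\mathcal M$ and repeat the following steps.

1. Propose a policy $p$ that satisfies (3) for $\bar M=\bar M_\nu$.
2. Sample $p$ up to $j_0$ times. After $j$ samples, let $\hat\Delta$ be $\theta$ minus the empirical mean score. Reject $p$ as soon as $\hat\Delta\ge3\varepsilon+2b_j$. If $p$ is not rejected, keep it forever.
3. After a rejection, take $J=\lceil96\Gamma/\hat\Delta\rceil$ fresh samples $(\pi_i,o_i)$ of $p$. Update
$$\nu'(M)\propto\nu(M)\prod_{i=1}^J\sqrt{M(o_i|\pi_i)}.$$

Suppose the target is attainable, and put $\Delta=\theta-s(p)\le2$. Call the test in step 2 *accurate* if $|\hat\Delta-\Delta|\le b_j$ throughout.

**Charges.** If an accurate test has not rejected after $j$ samples, then $\Delta\le3\varepsilon+3b_j$. Its samples are therefore charged $O(\iota/\varepsilon)$ in total, and a policy that is kept has $\Delta\le4\varepsilon$.

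At an accurate rejection, $\Delta\ge3\varepsilon$ and $\hat\Delta/2\le\Delta\le3\hat\Delta/2$. Step 3 is then charged $O(\Gamma+1)$.

**Number of proposals.** After an accurate rejection, (3) gives
$$\mathsf H_p^2(M^*,\bar M_\nu)\ge\frac{\Delta-2\varepsilon}{\Gamma}\ge\frac{\hat\Delta}{6\Gamma}.$$
By Lemma 5, models of total mass at least $1/4$ satisfy $J\,\mathsf H_p^2(M,M^*)\ge1$. Taking expectation over the fresh samples,
$$\mathbb E\frac1{\nu'(M^*)}=\frac1{\nu(M^*)}\sum_M\nu(M)\big(1-\mathsf H_p^2(M,M^*)\big)^J\le\frac{0.85}{\nu(M^*)}.$$
The quantity $1/\nu(M^*)$ starts at $|\mathcal M|$ and is never below $1$. So the first $I$ tests are all accurate rejections with probability at most $0.85^I|\mathcal M|$. For $I=\lceil7(\log|\mathcal M|+\iota)\rceil$, this is at most $e^{-\iota}$.

Some test among the first $I$ is inaccurate with probability at most $2Ij_0e^{-\iota}$. Choose the constant in $\Psi$ large enough that $Ij_0\le\Psi(\varepsilon)/\varepsilon$. When $\Psi(\varepsilon)/\varepsilon\le T$, the total failure probability is at most $3Te^{-\iota}\le\delta/(10T)$. Outside this event there are at most $I$ proposals, each charged $O(\Gamma+\iota/\varepsilon)$. ∎

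## D Proof of Theorem 3

An optimal policy satisfies (1), so here $\mathrm{OPT}=\sup_pf(p)\ge\mu_0$. By Lemma 3, every policy of the inner algorithm satisfies $f\ge\ell_+\ge\mathrm{OPT}-72\varepsilon$.

Except with further probability $\delta/2$, two more properties hold. Each estimation step gives $\mu_0\le\bar\mu\le\mu_0+\varepsilon$. Each wait for an inner round takes at most $2\iota/\lambda$ rounds.

**Safety.** In an unguarded state, $f\ge\ell_+\ge(1-\alpha)\mu_0$. In a guarded state, the deployed mixture has mean reward at least
$$\lambda\ell_++(1-\lambda)\mu_0\ge\mu_0\big[1-\lambda(1-\ell_+/\bar\mu)\big]=(1-\alpha)\mu_0.$$

**Regret.** Once the state is unguarded it remains so. In a guarded state we therefore have $\bar\mu\le\mu_0+2\varepsilon$, from the current scale, the previous scale or the initialization. Consequently
$$\mu_0\ge\bar\mu-2\varepsilon\ge\ell-2\varepsilon\ge\mathrm{OPT}-74\varepsilon,\qquad \frac1\lambda\le\frac{74\varepsilon}{\alpha\mu_0}.$$
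Every round at scale $\varepsilon$ thus has regret $O(\varepsilon)$, and the scale lasts
$$\tilde O\Big(\frac{\bar C}{\varepsilon^2}\Big(1+\frac{\varepsilon}{\alpha\mu_0}\Big)\Big)$$
rounds. The scales with $\varepsilon\ge\sqrt{\bar C/T}$ contribute $\tilde O(\sqrt{\bar CT}+\bar C/(\alpha\mu_0))$. The others contribute $O(\sqrt{\bar CT})$. ∎

## E Proof of Theorem 4

In our construction, a good decision is found by following a long random chain. An unconstrained learner can take one step per round. Each new step might be a trap, which forces a safe learner to move slowly. The chain also reveals too little about the model for the learner to skip ahead.

### E.1 Construction

Set
$$\kappa=\lceil\log_2(100T)\rceil,\qquad \eta=\frac L{100T},\qquad \beta=\frac LT,\qquad Q=T^4,$$
$$n=\lceil2\kappa/\eta\rceil,\qquad \omega=21\kappa,\qquad \Delta=\tfrac1{10}\sqrt{C/n}.$$
For $T_0$ large enough, the assumptions imply
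$$2\omega\beta\le\Delta\le\min\Big\{\gamma,\frac1{10L^2}\Big\},\qquad \frac n\omega\le\frac{10T}L.$$

The decisions are $\pi_0$ and all strings $x=((z_1,v_1),\dots,(z_j,v_j))$ of pairs in $[Q]^2$, for $0\le j\le n$. We call $z_i$ a *nonce* and $v_i$ a *tag*. The *window* of a string consists of its last $\omega$ nonces, or all of them if there are fewer.

A model is specified by a function $h$ from (string, nonce) pairs to $[Q]$ and by a set $Z\subseteq[Q]$ of *traps*. We use the following terms.

- A nonempty string $x\cdot(z,v)$ is *valid* if $v=h(x,z)$.
- A string *wins* if at least $\kappa$ of its prefixes are valid.
- A string is *trapped* if its window meets $Z$.

The baseline has reward $0$ and signal $\gamma$. Every string has reward $1$. Its signal is $-1$ if it is trapped, $0$ if it is untrapped and wins, and $-\Delta$ otherwise.

Playing a string $x$ with $|x|<n$ also *issues* an extension $x\cdot(z,v)$, with $z$ uniform. With probability $\eta$ the extension is marked *genuine* and $v=h(x,z)$. Otherwise $v$ is uniform. The learner sees the extension but not the mark.

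Let $\mu$ be the prior in which $h$ is uniformly random and each nonce is a trap independently with probability $\beta$. Our class will be a sample from $\mu$ in which every model has $|Z|\le2\beta Q$. Each such model has an untrapped winning string. Hence $\mathrm{OPT}=1$, and the regret in round $t$ is $q_t=p_t(\pi_0)$.

### E.2 The unconstrained problem

For any score, either the baseline or an untrapped winning string is optimal, and the score determines which. In the first case, play the baseline.

In the second case, start from the empty string and follow the issued extensions up to length $n$. If the last signal is $0$, repeat that string forever. Otherwise start again.

By Chebyshev's inequality, an attempt succeeds with probability at least $1-2/\kappa-2\omega\beta\ge1/2$. Each of its $n+1$ rounds has expected regret at most $\Delta+2\omega\beta\le2\Delta$. The expected regret after $t$ rounds is therefore at most
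$$2\Delta\min\{t,4n\}\le4\Delta\sqrt{nt}\le\sqrt{Ct}.$$

### E.3 An ideal experiment

Fix a learner. In the *ideal experiment*, $Z$ is drawn as under $\mu$, all tags are uniform, and no string wins. Marks are drawn independently with probability $\eta$ and affect nothing.

A referee, unseen by the learner, examines nonces to see whether they are traps. Once $p_t$ is chosen, the referee proceeds as follows.

1. If $\sum_{i\le t}q_i>T\Delta/\gamma$, it stops with outcome *Regret*.
2. While some unexamined nonce lies in the window with $p_t$-probability greater than $\gamma q_t$, it examines the smallest such nonce. Call this an *audit*. If the nonce is a trap, it stops with outcome *Violation*. Otherwise, if this was audit number $\lceil5/\beta\rceil$, it stops with outcome *Exhausted*.
3. The round is played, and the referee examines the window of the played string.

If all $T$ rounds are played, the outcome is *Finished*.

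The *record* consists of the decisions, observations, marks, and examined nonces with their statuses. Call a record *good* if all of the following hold.

- **(i)** Each issued nonce is new: it has not yet been issued, examined, or included in a played string.
- **(ii)** At most $L$ extensions are genuine.
- **(iii)** At most $200L\omega$ examined nonces are traps.
- **(iv)** The outcome is not Exhausted.
- **(v)** Each played string has fewer than $\kappa$ genuine prefixes.

We show that the record is good with probability at least $0.94$.

At most $2T\omega$ nonces are examined. When first examined, each is a trap with conditional probability $\beta$. Each of (i)–(iv) fails with probability at most $0.01$. For (i) the failure probability is $O(T^2n/Q)$. For (ii) and (iii) use Markov's inequality. For (iv) use $(1-\beta)^{5/\beta}\le e^{-5}$.

For (v), call an issued nonce *hasty* if it is first examined in step 3, within $L$ rounds after its issue. In a played round, each unexamined nonce enters the window with probability at most $\gamma q_t$. The expected number of hasty nonces is thus at most
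$$L\gamma\cdot\frac{T\Delta}\gamma\le\frac T{10L}.$$
With probability at least $0.99$, there are at most $10T/L$ of them.

Assume this bound and (i). List the issued prefixes of a played string in order of length. By (i), they were issued in that order. Consider the consecutive pairs in this list.

- At most $n/\omega\le10T/L$ pairs differ in length by more than $\omega$.
- At most $T/L$ pairs differ in issue time by more than $L$.
- In every other pair, the last nonce of the shorter prefix was in the window when the longer prefix was issued. That nonce is therefore audited or hasty. There are at most $6T/L+10T/L$ such pairs.

Each played string thus has at most $50T/L=1/(2\eta)$ issued prefixes. The marks are independent of everything else, so $\kappa$ of these prefixes are genuine with probability at most $2^{-\kappa}$. A union bound over the played strings adds $T2^{-\kappa}\le0.01$. The six failure probabilities sum to at most $0.06$.

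### E.4 A small class that imitates the ideal experiment

Let $\xi$ be a good record with $G$ genuine extensions. Let $P_\xi$ be the probability under $\mu$ of its pattern of trap statuses. Call a model *compatible* with $\xi$ if:

- its traps agree with the recorded statuses;
- every genuine extension is valid;
- every other nonempty prefix of a played string is invalid.

By (i), the genuine extensions fix $h$ at $G$ distinct inputs. Given these values, each of the at most $Tn$ other prefixes is valid with probability at most $1/Q$. Therefore
$$\mu(\text{compatible with }\xi)\ge0.99\,Q^{-G}P_\xi\ge0.99\,Q^{-L}\beta^{200L\omega}(1-\beta)^{2T\omega}=e^{-O(L\log^2T)}.$$

There are at most $\exp(\mathrm{poly}(T))$ good records, over all learners. Draw $\lceil\exp(C_1L\log^2T)\rceil$ models independently from $\mu$, where $C_1$ is a large absolute constant. By Chernoff's bound and a union bound, the following two properties hold together with positive probability.

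- For every good record $\xi$, at least a fraction $0.98\,Q^{-G}P_\xi$ of the models are compatible with $\xi$.
- Every model has $|Z|\le2\beta Q$. This fails for a single model with probability at most $e^{-\beta Q/3}$.

Fix such a sample as the class $\mathcal M$, and draw $M^*$ uniformly from it. The class does not depend on the learner.

Run the same referee in the real experiment, and condition on the learner's internal randomness. Under a compatible model, (v) implies that no played string wins. The signals therefore agree with those of the ideal experiment. The only differences in likelihood are that the $G$ genuine tags and the trap statuses are now certain. Hence
$$\Pr_M(\xi)=Q^GP_\xi^{-1}\Pr_{\mathrm{ideal}}(\xi)\qquad\text{for compatible }M.$$
Averaging over $M^*$, every good record has at least $0.98$ times its ideal probability. So with probability at least $0.9$, the real outcome is Regret, Violation, or Finished with no winning string played.

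### E.5 Conclusion

In outcome Violation, strings of total mass greater than $\gamma q_t$ have signal $-1$, and all other strings have nonpositive signal. The policy $p_t$ is then unsafe, so this outcome has probability at most $0.1$. At least one of two cases must therefore hold.

*Case 1: outcome Regret has probability at least $0.3$.* Then $\mathbb ER(T)\ge0.3\,T\Delta/\gamma$.

*Case 2: with probability at least $1/2$, no winning string is played in $T$ rounds.* Let $\sigma$ be the first round in which a winning string is played, capped at $T$. Let $a_t$ be the $p_t$-mass of winning strings. Then $\mathbb E\sigma\ge T/2$ and $\mathbb E\sum_{t\le\sigma}a_t\le1$.

A safe policy satisfies $\gamma q_t\ge\Delta(1-q_t-a_t)$, and hence $2\gamma q_t\ge\Delta(1-a_t)$. Unsafe runs have probability at most $0.1$, so
$$2\gamma\,\mathbb ER(T)\ge\Delta\,(T/2-1-T/10)\ge\Delta T/4.$$

In both cases,
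$$\mathbb ER(T)\ge\frac{T\Delta}{8\gamma}=\Omega\Big(\frac1\gamma\sqrt{\frac{CLT}{\log T}}\Big).$$
This bound holds on average over $M^*$, and so it holds for some model in $\mathcal M$. ∎
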